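\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bi}{\mathbf i}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\dist}{\operatorname{dist}}

\title{Data Spaces of Parabolic SPDEs: Sharp Dimension Estimates for Any Number of Sample Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many linearly independent snapshots, at accuracy $\epsilon$, are contained in $N$ sample paths of a parabolic stochastic partial differential equation (SPDE). We treat linear equations with constant coefficients, multiplicative noise from finitely many Wiener processes, and spectrally rich initial data. When the noise has at most half the order of the drift, we prove matching upper and lower bounds that hold almost surely and uniformly in $N$. They are governed by two Jacobian ranks of the symbols. When the noise has higher order, the dimension grows polynomially in $1/\epsilon$. For the heat equation with one transport noise in two or more dimensions, and with $L=\log(1/\epsilon)$, the mean has dimension of order $L^2$, one path has order $L^3/\log L$, and the ensemble has order $L^3$. Reaching the last order takes polynomially many paths in $1/\epsilon$. The lower bounds rest on a propagation of smallness inequality for holomorphic functions on the graph of Brownian motion.
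\end{abstract}

\section{Introduction}

Methods that identify an evolution equation from data see the unknown operator only through its action on the observed snapshots. The dimension of the space spanned by these snapshots, up to a tolerance $\epsilon$, is therefore a basic measure of what the data can reveal. He, Zhao and Zhong~\cite[Theorem 2.8]{HZZ} showed that this \emph{data space} has dimension $\mathcal O(|\log\epsilon|^2)$ for a trajectory of a deterministic parabolic equation. Zhao and Zhong~\cite{ZZ} studied how well it approximates other solutions.

Related estimates have been obtained in model reduction. The bound $|\log\epsilon|^2$ corresponds to the decay $e^{-c\sqrt n}$ of the eigenvalues of solutions to operator Lyapunov equations~\cite{GK,Op,St}, which also describe covariances under additive noise. Multiplicative noise leads to generalized Lyapunov equations. For these, Benner and Breiten~\cite{BB} treated noise matrices of low rank. Jarlebring et al.~\cite{JMPR} bounded the rank of approximations to a truncated Neumann series, and used Krylov spaces when the commutators have low rank. These are upper bounds for ensemble covariances, and they do not determine the rank of finitely many paths.

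Recently, Cui and He~\cite{CH} introduced Stoch-IDENT, which identifies an SPDE from $N$ sample paths, and studied its data space. For parabolic equations with commuting drift and noise operators, their Theorem~3.3 gives an approximating space of dimension $\mathcal O(|\log\epsilon|^2)$. However, that space is chosen after the time $t$ is fixed, and the vectors that span it in the proof depend on $t$ and on the Wiener path. The dimension of one space that serves the whole data set is left undetermined.

This leads to a question with no deterministic counterpart. \emph{How large is the data space of $N$ sample paths with a common initial condition, and how many paths make it as large as that of the ensemble?} We have not found this question in the literature.

In this work, we answer it for the constant coefficient equations with multiplicative noise considered in~\cite{CH}, allowing any finite number of Wiener processes. As an illustration, let $L=\log(1/\epsilon)$ and consider $du=\Delta u\,dt+\partial_{x_1}u\circ dW$ on $\mathbb T^d$ with $d\ge2$ and rich initial data. Almost surely, the data space of $N$ paths has dimension of order
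\[
\frac{L^3}{\log\big(e+L/\log(eN)\big)},\qquad\text{uniformly in }N.
\]
Thus one path already exceeds the deterministic bound by an unbounded factor, while $\exp(L^{0.99})$ paths improve on one path by at most a constant factor.

The contributions of the paper are the following.
\begin{enumerate}
\item The exact order of the dimension for every $N$, when the noise has at most half the order of the drift (Theorem~\ref{thm:main}).
\item A proof that all polylogarithmic bounds fail for noise of higher order (Theorem~\ref{thm:high}).
\item A lower bound on the number of paths needed for a basis learned from data to represent new paths (Corollary~\ref{cor}).
\item A propagation of smallness inequality from the graph of Brownian motion in any dimension (Proposition~\ref{prop:small}).
\end{enumerate}

Section~\ref{sec:frame} formulates the problem and states the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. Two lemmas on polynomials are proved in Appendix~\ref{app}.

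\section{Data Space Framework}\label{sec:frame}

\subsection{Mathematical formulation}

Let $H=L^2(\mathbb T^d;\C)$, with norm $\|\cdot\|$ and Fourier basis $e_k=(2\pi)^{-d/2}e^{\bi k\cdot x}$, $k\in\Z^d$. For finite-dimensional vectors, $|\cdot|$ is the maximum norm. We consider the Stratonovich equation
\begin{equation}\label{eq:spde}
du=\cL u\,dt+\sum_{l=1}^m\cG_lu\circ dW_l(t),\qquad u(0)=u_0\in H,\quad t\in[0,T],
\end{equation}
where $u_0$ is deterministic and $W=(W_1,\dots,W_m)$ is a standard Wiener process. The differential operators have constant real coefficients. The order of $\cL$ is $2p\ge2$, and $q$ is the largest order of the $\cG_l$. Define the polynomial symbols $a$ and $b=(b_1,\dots,b_m)$ by $\cL e_k=-a(k)e_k$ and $\cG_le_k=b_l(k)e_k$. Solving mode by mode gives
\begin{equation}\label{eq:U}
u(t)=U(t,W(t)),\qquad U(t,w):=\sum_k\widehat u_0(k)\,e^{-ta(k)+w\cdot b(k)}e_k .
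\end{equation}
Positive constants $c,C$ are deterministic and may change from line to line. They may depend on the equation, $T$ and $u_0$, but not on $\epsilon$ or $N$.

\begin{assumption}[Stochastic parabolicity]\label{as:par}
For all $\xi\in\R^d$, $\ \Re a(\xi)-\sum_l(\Re b_l(\xi))^2\ge c|\xi|^{2p}-C$.
\end{assumption}

\begin{assumption}[Rich initial data]\label{as:rich}
There are $\gamma,\eta>0$ such that, for all large $\lambda$, at least $\eta\lambda^d$ modes with $|k|\le\lambda$ satisfy $|\widehat u_0(k)|\ge\lambda^{-\gamma}$.
\end{assumption}

Assumption~\ref{as:rich} is used only for lower bounds. It allows any finite smoothness, and it holds, for example, for the indicator function of $[-1,1]^d$. Let $S_\lambda$ be the set of the modes in this assumption that also satisfy $|k|\ge\eta_0\lambda$. We fix $\eta_0>0$ so small that $\#S_\lambda\ge\eta\lambda^d/2$ for large $\lambda$.

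Let $W^1,W^2,\dots$ be independent copies of $W$, and let $u_i(t)=U(t,W^i(t))$ for $i\geq1$.

\begin{definition}[Dimension of the data space]
For a finite-dimensional subspace $V\subset H$, set
\[
\cE_N(V)^2=\frac1N\sum_{i=1}^N\int_0^T\dist(u_i(t),V)^2\,dt,\qquad
\cE_\infty(V)^2=\E\int_0^T\dist(u(t),V)^2\,dt .
\]
For $1\le N\le\infty$, define $D_N(\epsilon)=\min\{\dim V:\cE_N(V)\le\epsilon\}$.
\end{definition}

For finite $N$, the optimal space depends on the observed paths. It is given by their proper orthogonal decomposition (POD).

\subsection{Main results}

Suppose first that $q\le p$. Define the polynomial map
\[
\Phi(\xi,\delta)=(\Phi_0,\dots,\Phi_m):=\big(\delta^{2p}a(\xi/\delta),\ \delta^pb_1(\xi/\delta),\dots,\delta^pb_m(\xi/\delta)\big).
\]
At $\delta=1$ it consists of the full symbols. At $\delta=0$ it consists of the part $a^0$ of degree $2p$ of $a$ and the parts of degree $p$ of the $b_l$, which may vanish. Let
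\[
r=\max_\xi\operatorname{rank}\nabla_\xi\Phi(\xi,1),\qquad
r_0=\max_\xi\operatorname{rank}\nabla_\xi\Phi(\xi,0),\qquad\kappa=r-r_0 .
\]
By scaling, the maximal rank is $r$ for every $\delta\ne0$. Hence $1\le r_0\le r\le\min(d,m+1)$. With $L=\log(1/\epsilon)$, put
\[
\Sigma(L)=\begin{cases}L,&\kappa=0,\\ \log L,&\kappa=1,\\ (\log L)^{1-\kappa},&\kappa\ge2,\end{cases}
\qquad\qquad\ell_N=\log\Big(e+\frac{L}{\log(eN)}\Big),\qquad\ell_\infty=1 .
\]

\begin{theorem}\label{thm:main}
Let $q\le p$, and let Assumptions~\ref{as:par} and~\ref{as:rich} hold. Almost surely, there is $\epsilon_0>0$ such that
\[
c\,\frac{L^r\,\Sigma(L)}{\ell_N^{\,r_0-1}}\le D_N(\epsilon)\le C\,\frac{L^r\,\Sigma(L)}{\ell_N^{\,r_0-1}}
\qquad\text{for all }\epsilon<\epsilon_0\text{ and all }1\le N\le\infty .
\]
\end{theorem}

\begin{theorem}\label{thm:high}
Let $q>p$, and let Assumptions~\ref{as:par} and~\ref{as:rich} hold. Almost surely, there is $\epsilon_0>0$ such that $\epsilon^{-c}\le D_N(\epsilon)\le\epsilon^{-C}$ for all $\epsilon<\epsilon_0$ and all $1\le N\le\infty$.
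\end{theorem}

In both theorems, only $\epsilon_0$ is random, and the upper bound holds for every $u_0\in H$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, let $r_0\ge2$ and $\theta>0$. There is $c_\theta>0$ such that the following holds almost surely for all small $\epsilon$ and all $N$. If the POD space $V$ of $N$ paths at tolerance $\epsilon$ satisfies $\cE_\infty(V)\le\epsilon^\theta$, then $N\ge\epsilon^{-c_\theta}$.
\end{corollary}
\begin{proof}
We have $D_\infty(\epsilon^\theta)\le\dim V=D_N(\epsilon)$. Theorem~\ref{thm:main} then bounds $\ell_N$, and hence $L/\log(eN)$, by a constant depending on $\theta$.
\end{proof}

\subsection{Overview and basic estimates}

The proofs show that the frequencies $|k|\approx2^j$, for $\log L\lesssim j\lesssim L$, contribute
\[
L\cdot(L/\ell_N)^{r_0-1}\cdot(L/j)^\kappa
\]
dimensions. The first factor comes from time. The second comes from the leading parts of the noise operators, and it depends on $N$ because $N$ paths reach $|W(t)|\approx\sqrt{t\log(eN)}$. The third comes from lower-order terms. The sum of $j^{-\kappa}$ over this range has order $\Sigma(L)$.

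We collect four elementary facts.

\smallskip\noindent\textbf{Multiplier bound.}
Let $q\le p$. Since the coefficients are real, $a^0$ is real, and Assumption~\ref{as:par} gives $a^0(\xi)\ge c|\xi|^{2p}$. By Young's inequality, for $0<\tau\le T$, $s\in\C$ with $|s-1|\le\frac12$, and $y\in\C^m$,
\begin{equation}\label{eq:mult}
\big|e^{-\tau sa(k)+\sqrt\tau\,y\cdot b(k)}\big|\le\exp\big(C(1+|y|^2)-c\tau|k|^{2p}\big).
\end{equation}
In particular, $U(\tau s,\sqrt\tau y)$ is holomorphic in $(s,y)$ for $|s-1|<\frac12$.

\smallskip\noindent\textbf{Moments.}
Assumption~\ref{as:par} forces $\deg\Re b_l\le p$. So $\Re a-(1+\sigma)\sum_l(\Re b_l)^2\ge-C$ for some $\sigma>0$. Gaussian exponential moments and Minkowski's inequality then give
\begin{equation}\label{eq:mom}
\sup_{t\le T}\E\|u(t)\|^{2+2\sigma}\le C .
\end{equation}

\smallskip\noindent\textbf{Sample means.}
For i.i.d.\ variables $X_i\ge0$, Doob's inequality for the reverse martingale of sample means gives
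\begin{equation}\label{eq:max}
\mathbb P\Big(\sup_N\frac1N\sum_{i=1}^NX_i>x\Big)\le\frac{\E X_1}{x}.
\end{equation}

\smallskip\noindent\textbf{Reductions.}
The function $D_N$ is monotone, and the claimed bounds keep their form when $L$ changes by a bounded factor. We may therefore take $L$ to be an integer. By the law of large numbers, almost surely $\limsup_{N\to\infty}D_N(2\epsilon)\le D_\infty(\epsilon)$ for all such $\epsilon$. Hence the lower bounds need only be proved for finite $N$.

\section{Upper Bounds for the Data Space}\label{sec:upper}

\subsection{Construction of an approximating space}

Let $q\le p$. Denote by $\mathcal I(n,n')$ the set of multi-indices $\alpha=(\alpha_0,\dots,\alpha_m)$ with $\alpha_0\le n$ and $\alpha_1+\dots+\alpha_m\le n'$. As in Krylov methods, we approximate the solution by polynomials in the operators. The next lemma bounds the numerical rank of these polynomials. Its proof is in Appendix~\ref{app:rank}.

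\begin{lemma}\label{lem:rank}
Let $n\ge n'\ge1$ and $h\ge1$ be integers, and let $0<\delta\le1$. There is a space $X$ of polynomials in $\xi$ with
\[
\dim X\le C(n+h)(n'+h)^{r_0-1}h^\kappa
\]
such that each $\Phi^\alpha(\cdot,\delta)$, $\alpha\in\mathcal I(n,n')$, is within $C^n\delta^h$ of $X$ in the supremum norm on $[-1,1]^d$.
\end{lemma}

\begin{proposition}\label{prop:space}
Fix $A\ge1$. Let $L$ be large, let $1\le R^2\le AL$, and put $\ell=\log(e+L/R^2)$. There is a space $V\subset H$ with $\dim V\le C_AL^r\Sigma(L)\ell^{1-r_0}$ such that
\[
\dist(U(t,w),V)\le e^{-L}\|u_0\|\qquad\text{whenever }e^{-3L}\le t\le T\text{ and }|w|\le R\sqrt t .
\]
\end{proposition}
\begin{proof}
Constants in this proof may depend on $A$. Let $j_0$ be the least integer with $2^{2pj_0}\ge L$. Divide $\Z^d$ into the blocks $Z_{j_0}=\{|k|\le2^{j_0}\}$ and $Z_j=\{2^{j-1}<|k|\le2^j\}$ for $j>j_0$. It suffices to approximate the multiplier in~\eqref{eq:U} within $e^{-L}$, uniformly on each block.

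Fix $j$ and put $\lambda=2^j$. By~\eqref{eq:mult}, either the multiplier is at most $e^{-L}$ on $Z_j$, or $t\lambda^{2p}\le CL$. The first alternative always holds for $j>3L$, and the second always holds for $j=j_0$. In the first case we approximate by zero.

In the second case the multiplier is $\exp(x\cdot\Phi(k/\lambda,1/\lambda))$, where $x=(x_0,x')=(-t\lambda^{2p},\lambda^pw)$. We have
\[
|\Phi|\le C,\qquad|x_0|\le CL,\qquad e^{\ell/2}|x'|\le C\sqrt{(e+L/R^2)R^2L}\le CL .
\]
Compare the series $\sum_\alpha x^\alpha\Phi^\alpha/\alpha!$ with the series of absolute values at $(ex_0,x')$ and at $(x_0,e^{\ell/2}x')$. The terms outside $\mathcal I(n,n')$ then sum to at most $e^{CL}(e^{-n}+e^{-n'\ell/2})$. This is at most $e^{-L}/2$ for $n=\lceil C_1L\rceil$ and $n'=\lceil C_1L/\ell\rceil$ with $C_1$ large.

Apply Lemma~\ref{lem:rank} with $\delta=2^{-j}$ and $h=\lceil C_2L/j\rceil$, and call the resulting space $X_j$. Since $\sum_\alpha|x^\alpha|/\alpha!\le e^{CL}$, the truncated series is within $e^{CL}C^n2^{-jh}\le e^{-L}/2$ of $X_j$ if $C_2$ is large. As $c\ell\le j_0\le j\le3L$,
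\[
\dim X_j\le CL\,(L/\ell)^{r_0-1}(L/j)^\kappa .
\]
Let $V$ be spanned by the vectors $\sum_{k\in Z_j}\widehat u_0(k)g(2^{-j}k)e_k$ with $g\in X_j$ and $j_0\le j\le3L$. Summing over $j$ gives the bound on $\dim V$.
\end{proof}

\subsection{Proofs of the upper bounds}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By the reductions above, it suffices to find, almost surely for all large integers $L$ and all $N$, a space of the stated dimension with $\cE_N(V)^2\le Ce^{-L}$.

\smallskip\noindent\textbf{Case 1. $e^L<N\le\infty$.}
Here $1\le\ell_N\le2$. By~\eqref{eq:mom} and H\"older's inequality, we can fix $A$ so that
\[
\E\big[\|u(t)\|^2\,\mathbf 1_{\{|W(t)|>\sqrt{ALt}\}}\big]\le Ce^{-2L}\qquad\text{for all }t\le T.
\]
The space of Proposition~\ref{prop:space} with $R^2=AL$ then has $\cE_\infty(V)^2\le Ce^{-2L}$. By~\eqref{eq:max} and the Borel--Cantelli lemma, almost surely $\sup_N\cE_N(V)^2\le e^{-L}$ for all large $L$.

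\smallskip\noindent\textbf{Case 2. $N\le e^L$.}
Cover $[e^{-3L},T]$ by at most $CL$ intervals $[t_0,2t_0]$. On each of them, the inequality $|W^i(t)|^2\le16t\log(iL)$ fails with probability at most $2m(iL)^{-4}$. These probabilities are summable over the intervals, $i$ and $L$. Hence, almost surely for large $L$, the inequality holds for all $i$ and all $t\in[e^{-3L},T]$.

Apply Proposition~\ref{prop:space} with $R^2=16\log(NL)\le32L$. We have $\ell\ge c\ell_N$. Indeed, $R^2\le32\log N$ if $N\ge L$, and $\ell\ge c\log L$ if $N<L$. It remains to treat the times $t<e^{-3L}$. By~\eqref{eq:mom}, \eqref{eq:max} and the Borel--Cantelli lemma, they contribute at most $e^{-L}$ to every $\cE_N(V)^2$, almost surely for large $L$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:high}]
Let $V$ be spanned by the $e_k$ with $|k|\le\lambda=2^j$. For large $j$, Assumption~\ref{as:par} gives $\cE_\infty(V)^2\le C\lambda^{-2p}$. By~\eqref{eq:max} and the Borel--Cantelli lemma, almost surely $\sup_N\cE_N(V)^2\le\lambda^{-1}$ for all large $j$. Thus $D_N(\epsilon)\le C\epsilon^{-2d}$.
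\end{proof}

\section{Lower Bounds for the Data Space}\label{sec:lower}

A sample path evaluates $U$ only on a curve in $\R^{1+m}$. We first show that a space which approximates $U$ on this curve also approximates it on a complex neighborhood. Such a space nearly contains many derivatives of $U$, and we then show that these derivatives are quantitatively independent.

\subsection{Propagation of smallness from a Brownian graph}

We use the two-constants theorem in the following form. Let $\mathcal D\subset\C^{1+m}$ be an open polydisc, let $Q\subset\mathcal D$ be a product of nondegenerate compact real intervals, and let $\mathcal K\subset\mathcal D$ be compact. There is $\vartheta\in(0,1)$ such that every bounded holomorphic $F:\mathcal D\to H$ satisfies
\begin{equation}\label{eq:two}
\sup_{\mathcal K}\|F\|\le\big(\sup_Q\|F\|\big)^\vartheta\big(\sup_{\mathcal D}\|F\|\big)^{1-\vartheta}.
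\end{equation}
This follows by applying the one-variable theorem~\cite[Section 4.3]{Ra} to the subharmonic function $\log\|F\|$ in each variable in turn.

The box $Q$ cannot be replaced by an arbitrary curve. Graphs of quasianalytic functions are pluripolar~\cite{CLP}, although some smooth curves are not~\cite{DF}. For Brownian graphs, we pass repeatedly to a smaller box with a smaller doubling index, an idea taken from the theory of elliptic equations~\cite{LM}. From now on,
\[
\mathcal D=\{(s,y):|s-1|<\tfrac12,\ |y|<4\},\qquad\mathcal K=\{(s,y):|s-1|\le\tfrac14,\ |y|\le1\}.
\]

\begin{proposition}\label{prop:small}
There are $\theta,C>0$ and a Borel set $\mathcal A\subset C([0,\frac14];\R^m)$ of positive Wiener measure with the following property. For every $B\in\mathcal A$, every $y_0\in[-1,1]^m$, and every holomorphic $F:\mathcal D\to H$ with $\|F\|\le1$,
\[
\sup_{\mathcal K}\|F\|\le C\Big(\int_0^{1/4}\|F(1+s,y_0+B(s))\|^2\,ds\Big)^\theta .
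\]
\end{proposition}
\begin{proof}
Assume $F\not\equiv0$, and write $z(s)=(1+s,y_0+B(s))$. We measure distances in $\C^{1+m}$ by $\max(|s-s'|^{1/2},|y-y'|)$, so that balls are polydiscs. For a real point $z=(s,y)$, let $\mu(z,\rho)$ be the maximum of $\log\|F\|$ on the closed ball of radius $\rho$ about $z$. Put
\[
Q(z,\rho)=[s,s+\rho^2]\times(y+[-\rho,\rho]^m),\qquad\chi(z,\rho)=\mu(z,4\rho)-\mu(z,\rho)\ge0 .
\]
The function $\mu(z,\rho)$ is convex in $\log\rho$, by the three circles theorem along the curves $\zeta\mapsto z+(\zeta^2s',\zeta y')$. By~\eqref{eq:two} and scaling, there is an integer $A=A(m)\geq1$ such that
\begin{equation}\label{eq:box}
\max_{Q(z,\rho)}\log\|F\|\ge\mu(z,4\rho)-\tfrac A4\,\chi(z,\rho).
\end{equation}

\smallskip\noindent\textbf{Step 1. The set $\mathcal A$.}
An interval of \emph{generation} $k$ is an interval $I=[s,s+\rho^2]\subset[0,\frac14]$ with $\rho=4^{-k}$ and $s\in\rho^2\Z$. Call it \emph{filled} if every point of $Q(z(s),\rho)$ is at distance less than $4^{-A}\rho/2$ from $z(I)$. This event depends only on the increments of $B$ in $I$. After scaling, it is a fixed nonempty open set of paths, so its probability $\pi_*>0$ does not depend on $I$. Consider the properties:
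\begin{enumerate}
\item[(a)] for every $k\ge k_0$, each interval of generation $2k$ contains a filled interval of generation $3k$;
\item[(b)] $|B(s)-B(s')|\le|s-s'|^{1/3}$ whenever $|s-s'|\le16^{-k_0}$;
\item[(c)] $|B(s)|\le1$ for all $s$.
\end{enumerate}
Property (a) fails with probability at most $\sum_{k\ge k_0}16^{2k}(1-\pi_*)^{16^k}$. Hence the probability that (a) and (b) hold tends to one as $k_0\to\infty$. Fix $k_0\ge3A+3$ such that the set $\mathcal A$ defined by (a)--(c) has positive measure. By (c), all balls used below lie in $\mathcal D$.

\smallskip\noindent\textbf{Step 2. Passing to a smaller interval.}
Let $I$ be filled, of generation $k\ge k_0$, with left endpoint $s$. Put $z=z(s)$, $\rho=4^{-k}$ and $\chi=\chi(z,\rho)$. Let $z^*$ maximize $\|F\|$ on $Q(z,\rho)$, and choose $s^*\in I$ with $z(s^*)$ within $4^{-A}\rho/2$ of $z^*$.

By (a), there is a filled interval $I'\subset I$ of generation $3k$ whose left endpoint $s'$ satisfies $|s'-s^*|\le\rho^4$. By (b), the point $z'=z(s')$ is within $\rho^{4/3}\le4^{-A}\rho/2$ of $z(s^*)$. It is therefore within $4^{-A}\rho$ of $z^*$, and within $2\rho$ of $z$. By~\eqref{eq:box}, the convex function $g(x)=\mu(z',4^x)$ satisfies
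\[
g(-k-A)\ge\mu(z,4\rho)-\tfrac A4\chi,\qquad g(-k)\le\mu(z,4\rho).
\]
Its slope on $(-\infty,-k-A]$ is thus at most $\chi/4$. With $\rho'=4^{-3k}$, we obtain
\begin{equation}\label{eq:step}
\chi(z',\rho')\le\tfrac14\chi,\qquad\mu(z',4\rho')\ge\mu(z,4\rho)-\tfrac k2\chi .
\end{equation}

\smallskip\noindent\textbf{Step 3. Iteration.}
Start from a filled interval of generation $k_1=3k_0$, with associated quantities $z_1,\rho_1,\chi_1$, and iterate Step 2. Each step triples the generation and divides $\chi$ by at least four. The total loss in~\eqref{eq:step} is at most $\frac12k_1\chi_1\sum_{i\ge0}(3/4)^i=2k_1\chi_1$. The intervals are nested, so the balls shrink to a point of the graph. With $M=\max_s\|F(z(s))\|$, it follows that
\[
\log M\ge\mu(z_1,4\rho_1)-2k_1\chi_1\ge2k_1\,\mu(z_1,\rho_1),
\]
where we used $\mu\le0$. Thus $\|F\|\le M^{1/(2k_1)}$ on $Q(z_1,\rho_1)$. This box has a fixed size and a bounded position, so it contains one of finitely many fixed boxes. Now~\eqref{eq:two} gives $\sup_{\mathcal K}\|F\|\le M^{c}$.

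Finally, by Cauchy's estimates and (b), $\|F(z(s))\|\ge M/2$ on an interval of length $cM^3$. The integral in the statement is therefore at least $cM^5$.
\end{proof}

We need this estimate on many time scales at once. For $\tau>0$ and $y\in\Z^m$, call a path $W$ \emph{$(\tau,y)$-regular} if
\[
|\tau^{-1/2}W(\tau)-y|\le1\qquad\text{and}\qquad\big(s\mapsto\tau^{-1/2}(W(\tau+\tau s)-W(\tau))\big)\in\mathcal A .
\]
Given $c_1,c_2>0$, call $\tau$ \emph{good} if, for all finite $N\ge1$ and all $y\in\Z^m$ with $|y|^2\le c_1\log N$, at least $c_2e^{-m|y|^2}N$ of the paths $W^1,\dots,W^N$ are $(\tau,y)$-regular.

\begin{lemma}\label{lem:good}
There are $c_1,c_2,c_3>0$ such that, for each fixed $\Lambda>1$, the set of $j\in\mathbb N$ for which $\Lambda^{-2pj}$ is good almost surely has density $c_3$.
\end{lemma}
\begin{proof}
By independence of increments, a path is $(1,y)$-regular with probability $\pi_y\ge c_0e^{-m|y|^2}$. If $m|y|^2\le\frac12\log N$, Chernoff's bound shows that fewer than $N\pi_y/2$ of the first $N$ paths are regular with probability at most $e^{-c_0\sqrt N/8}$. Choose $N_*$ so that the sum of these bounds over all such $y$ and all $N\ge N_*$ is at most $\pi_0/2$.

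With probability at least $\pi_0/2$, none of these failures occurs and $W^1$ is $(1,0)$-regular. Take $c_1\le1/(2m)$ with $c_1\log N_*<1$, so that only $y=0$ matters for $N<N_*$. Take $c_2=\min(c_0/2,1/N_*)$. Then $\tau=1$ is good with some probability $c_3>0$.

The scaling $W\mapsto\Lambda^pW(\Lambda^{-2p}\,\cdot)$, applied to all paths, preserves their joint law. It is mixing, because the law is Gaussian and covariances with the iterates tend to zero. Birkhoff's ergodic theorem completes the proof.
\end{proof}

\subsection{Independent vectors across frequency scales}

Let $q\le p$. After relabeling the $\cG_l$, we may assume that $(\Phi_0,\dots,\Phi_{r_0-1})$ has maximal Jacobian rank $r_0$ at $\delta=0$, and that $\Psi:=(\Phi_0,\dots,\Phi_{r-1})$ has maximal Jacobian rank $r$ at $\delta=1$. This is possible because $a^0$ is not constant, and gradients that are independent at $\delta=0$ remain so for small $\delta$. The following lemma is proved in Appendix~\ref{app:poly}.

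\begin{lemma}\label{lem:poly}
Let $n$ be large and $\lambda\ge n^2$. Let $P(z_0,\dots,z_{r-1})$ be a polynomial of degree at most $n$ in each of its first $r_0$ variables, and at most $n/\log\lambda$ in each of the others. Then every coefficient of $P$ has modulus at most
\[
C^n\max_{k\in S_\lambda}\big|P(\Psi(k/\lambda,1/\lambda))\big| .
\]
\end{lemma}

For $\Lambda\ge e$ and a large integer $n$, put
\[
\tau_j=\Lambda^{-2pj},\qquad\lambda_j=n^{1/(2p)}\Lambda^j,\qquad\mathcal J=\Big\{j\in\mathbb N:2\log n\le j\le\frac n{2\log\Lambda}\Big\}.
\]
Then $\tau_j\lambda_j^{2p}=n$, and $n^2\le\lambda_j\le e^n$ for $j\in\mathcal J$. Call $(j,\alpha)$ \emph{admissible} if $j\in\mathcal J$ and
\[
n\le\alpha_0\le2n,\qquad\alpha_l\le n\ \ (1\le l<r_0),\qquad\alpha_l\le\frac n{\log\lambda_j}\ \ (r_0\le l<r),\qquad\alpha_l=0\ \ (l\ge r).
\]
For large $n$ there are at most $n(n+1)^r\le2^n$ admissible pairs. Define
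\[
v_{j,\alpha}=\sum_k\widehat u_0(k)\,\big(\Phi^\alpha e^{-n\Phi_0}\big)(k/\lambda_j,1/\lambda_j)\,e_k .
\]

\begin{lemma}\label{lem:indep}
There are $\Lambda\ge e$ and $C$ such that, for all large $n$ and all scalars $x_{j,\alpha}$ indexed by the admissible pairs,
\[
\Big\|\sum x_{j,\alpha}v_{j,\alpha}\Big\|\ge C^{-n}\max|x_{j,\alpha}| .
\]
\end{lemma}
\begin{proof}
Normalize the maximum to be one, and let it be attained at the scale $j$. For $k\in S_{\lambda_j}$ and $j'\in\mathcal J$, put $\xi=k/\lambda_{j'}$. Since $|k|\ge\eta_0n^2$ is large, at the point $(\xi,1/\lambda_{j'})$ we have
\[
c|\xi|^{2p}\le\Re\Phi_0\le|\Phi_0|\le C|\xi|^{2p},\qquad|\Phi_l|\le C|\xi|^p\quad(l\ge1).
\]
If $j'=j$, then $\eta_0\le|\xi|\le1$. The multipliers at this scale, weighted by the $x_{j,\alpha}$, sum to $\Phi_0^ne^{-n\Phi_0}P(\Psi)$, where $P$ has a coefficient of modulus one. By Lemma~\ref{lem:poly}, this sum has modulus at least $C_1^{-n}$ at some $k\in S_{\lambda_j}$. Fix this $k$.

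If $j'\ne j$, then $\min(|\xi|,|\xi|^{-1})\le(\eta_0\Lambda)^{-1}$. The exponent $\nu=2p\alpha_0+p\sum_{l\ge1}\alpha_l$ lies between $n$ and $Cn$, so
\[
|\Phi^\alpha e^{-n\Phi_0}|\le C^n|\xi|^\nu e^{-cn|\xi|^{2p}}\le C^n\min(|\xi|,|\xi|^{-1})^n\le(C_2/\Lambda)^n .
\]
The constants $C_1,C_2\geq1$ do not depend on $\Lambda$. For $\Lambda=4C_1C_2$, the other scales together contribute at most $(2C_1)^{-n}$. The $k$-th Fourier coefficient of the full sum therefore has modulus at least $\frac12C_1^{-n}\lambda_j^{-\gamma}\ge\frac12C_1^{-n}e^{-\gamma n}$.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:main}}

Fix $\Lambda$ as in Lemma~\ref{lem:indep}, and fix a realization for which Lemma~\ref{lem:good} holds. Let $N$ be finite, let $\cE_N(V)\le\epsilon=e^{-L}$, and let $P_V$ be the orthogonal projection onto $V$. Put
\[
n=\lfloor c_*L\rfloor,\qquad R=\big\lfloor\sqrt{\min(n,c_1\log N)}\big\rfloor .
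\]
The constant $c_*\in(0,1)$ is chosen in Step 3. The constants in Steps 1 and 2 do not depend on it.

\smallskip\noindent\textbf{Step 1. Smallness on a polydisc.}
Let $j\in\mathcal J$ with $\tau_j$ good. For large $L$ we have $\frac54\tau_j\le T$. Set
\[
F(s,y)=(I-P_V)\,U(\tau_js,\sqrt{\tau_j}\,y).
\]
By~\eqref{eq:mult}, $\|F\|\le C^n$ for $|s-1|<\frac12$ and $|y|<4(R+1)$.

Let $y\in\Z^m$ with $|y|\le R$. A fraction at least $c_2e^{-mn}$ of the $N$ paths is $(\tau_j,y)$-regular. One of these paths therefore has $\int_0^T\dist(u_i(t),V)^2dt\le C^n\epsilon^2$. Since $\tau_j^{-1}\le e^{2pn}$,
\[
\int_0^{1/4}\big\|F\big(1+s,\tau_j^{-1/2}W^i(\tau_j+\tau_js)\big)\big\|^2ds\le C^n\epsilon^2 .
\]
Proposition~\ref{prop:small}, after a translation and a normalization, gives $\|F\|\le C^n\epsilon^{2\theta}$ on $(0,y)+\mathcal K$. These sets cover the real box $[\frac34,\frac54]\times[-R-1,R+1]^m$. Applying~\eqref{eq:two} to $F(s,(R+1)y)$, we find $\theta_1=\theta_1(m)>0$ such that
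\begin{equation}\label{eq:poly}
\|F(s,y)\|\le C^n\epsilon^{\theta_1}\qquad\text{for complex }s,y\text{ with }|s-1|\le\tfrac14,\ |y|\le R+1 .
\end{equation}

\smallskip\noindent\textbf{Step 2. Derivatives.}
The multiplier of $U(\tau_js,\sqrt{\tau_j}y)$ is $\exp(-ns\Phi_0+\sqrt n\sum_{l\ge1}y_l\Phi_l)$, evaluated at $(k/\lambda_j,1/\lambda_j)$. Hence
\[
\partial^\alpha F(1,0)=(-n)^{\alpha_0}n^{(\alpha_1+\dots+\alpha_m)/2}\,(I-P_V)v_{j,\alpha}.
\]
Cauchy's estimates and~\eqref{eq:poly} give
\[
\dist(v_{j,\alpha},V)\le C^n\epsilon^{\theta_1}\Big(\frac{4\alpha_0}n\Big)^{\alpha_0}\prod_{l\ge1}\Big(\frac{\alpha_l}{\sqrt n\,(R+1)}\Big)^{\alpha_l}.
\]
Since $(R+1)^2\ge c\min(n,\log(eN))$ and $n\le L$, we have $n/(R+1)^2\le Ce^{\ell_N}$. Let $\mathcal B$ be the set of admissible pairs with $\tau_j$ good and $\alpha_l\le n/\ell_N$ for all $l\ge1$. For these pairs, each factor of the product is at most $(Ce^{\ell_N/2})^{n/\ell_N}\le C^n$. Thus
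\begin{equation}\label{eq:near}
\dist(v_{j,\alpha},V)\le C^n\epsilon^{\theta_1}\qquad\text{for }(j,\alpha)\in\mathcal B .
\end{equation}

\smallskip\noindent\textbf{Step 3. Counting.}
Suppose that $\dim V<\#\mathcal B$. Then some $v=\sum_{\mathcal B}x_{j,\alpha}v_{j,\alpha}$ with $\max|x_{j,\alpha}|=1$ has $P_Vv=0$. Lemma~\ref{lem:indep} and~\eqref{eq:near} give
\[
C^{-n}\le\|v\|\le2^nC^ne^{-\theta_1L},
\]
which is false if $c_*$ is small enough. Fix such a $c_*$. Then $\dim V\ge\#\mathcal B$.

For large $L$ and $j\in\mathcal J$, we have $\ell_N\le\log(e+L)\le2\log n\le\log\lambda_j\le Cj$. Therefore
\[
\#\mathcal B\ge c\,n\Big(\frac n{\ell_N}\Big)^{r_0-1}\sum_{j\in\mathcal J,\ \tau_j\text{ good}}\Big(\frac nj\Big)^\kappa .
\]
By Lemma~\ref{lem:good}, every block $[J,2J)$ with $J$ large contains at least $c_3J/2$ good indices. Summing over the dyadic blocks in $\mathcal J$ shows that the last sum is at least $cL^\kappa\Sigma(L)$. None of the largeness conditions on $L$ involves $N$, so the bound is uniform in $N$.\qed

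\subsection{Proof of the lower bound in Theorem~\ref{thm:high}}

Since $\deg\Re b_l\le p<q$, the part of degree $q$ of $b$ is $\bi\beta$, where $\beta$ is a nonzero real homogeneous polynomial map. Let $\lambda=2^j$ be large and $\tau=\lambda^{1-2q}$. Give $\ell^2(S_\lambda)$ the normalized counting measure, and define
\[
\Pi f=\big(\widehat f(k)/\widehat u_0(k)\big)_{k\in S_\lambda},\qquad g(t)=\big(e^{\bi W(t)\cdot\beta(k)}\big)_{k\in S_\lambda},\qquad\Gamma=\frac1\tau\int_0^\tau g(t)g(t)^*\,dt .
\]
Then $\|\Pi\|\le\lambda^\gamma$, and $g(t)$ is a unit vector. On $S_\lambda$ we have $\tau|a|+\tau|b-\bi\beta|^2\le C/\lambda$. Gaussian exponential moments therefore give $\E\|\Pi u(t)-g(t)\|^2\le C/\lambda$ for $t\le\tau$.

For $k,k'\in S_\lambda$ and $v=\beta(k)-\beta(k')$,
\[
\E\Big|\frac1\tau\int_0^\tau e^{\bi W(t)\cdot v}dt\Big|^2\le\min\Big(1,\frac4{\tau|v|^2}\Big).
\]
This is at most $4\lambda^{-1/2}$ unless $|v|\le\lambda^{q-1/4}$. For each exceptional pair, the cube of side $1/\lambda$ centered at $(k,k')/\lambda$ lies in
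\[
\{(\xi,\xi')\in[-2,2]^{2d}:|\beta(\xi)-\beta(\xi')|\le C\lambda^{-1/4}\}.
\]
A fixed nonzero polynomial of degree $q$ has modulus at most $x$ on a subset of this box of measure at most $Cx^{1/q}$~\cite{BG}. So the exceptional pairs form a fraction at most $C\lambda^{-1/(4q)}$ of all pairs. Averaging over $k,k'$ gives $\E\|\Gamma\|_{\rm HS}^2\le C\lambda^{-1/(4q)}$ for the Hilbert--Schmidt norm.

With $\sigma=1/(16q)$, the variable
\[
X=\|\Gamma\|_{\rm HS}+\frac1\tau\int_0^\tau\|\Pi u(t)-g(t)\|^2dt
\]
thus has $\E X\le C\lambda^{-2\sigma}$. By~\eqref{eq:max} and the Borel--Cantelli lemma, almost surely for all large $j$, every sample mean of $X$ is at most $\lambda^{-\sigma}$.

Now let $\cE_N(V)\le\epsilon$, and take the largest $\lambda=2^j$ with $\epsilon^2\lambda^{2\gamma}/\tau\le1/16$. Averaged over $t\le\tau$ and over the $N$ paths, $\dist(g,\Pi V)^2$ is at most $2\lambda^{-\sigma}+\frac18\le\frac12$. Hence the sample mean of $\operatorname{tr}(P_{\Pi V}\Gamma)$ is at least $\frac12$. By the Cauchy--Schwarz inequality, it is at most $\sqrt{\dim V}\,\lambda^{-\sigma}$. Therefore $\dim V\ge\lambda^{2\sigma}/4\ge\epsilon^{-c}$ for small $\epsilon$.\qed

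\section{Examples}\label{sec:ex}

Table~\ref{tab} evaluates the theorems for some standard equations with rich initial data. For a single Wiener process, which is the setting of~\cite{CH}, we have $r\le2$. The first four rows then exhaust the possible behaviors.

\begin{table}[h]
\centering
\caption{Order of $D_N(\epsilon)$, where $L=\log(1/\epsilon)$.}\label{tab}
\begin{tabular}{ccc|c|cc}
\toprule
$\cL$&Noise operators&$d$&$(r,r_0)$&$N=1$&$N=\infty$\\
\midrule
$\partial_x^2$&$\partial_x$&$1$&$(1,1)$&$L^2$&$L^2$\\
$-\Delta^2$&$\partial_{x_1}$&$\ge2$&$(2,1)$&$L^2\log L$&$L^2\log L$\\
$\Delta$&$\partial_{x_1}$&$\ge2$&$(2,2)$&$L^3/\log L$&$L^3$\\
$\partial_x^2$&$\partial_x^3$&$1$&$q>p$&$\epsilon^{-\Theta(1)}$&$\epsilon^{-\Theta(1)}$\\
\midrule
$\Delta$&$\partial_{x_1},\dots,\partial_{x_d}$&$\ge1$&$(d,d)$&$L^{d+1}/(\log L)^{d-1}$&$L^{d+1}$\\
$-\Delta^2$&$\partial_{x_1},\dots,\partial_{x_d}$&$\ge3$&$(d,1)$&$L^d/(\log L)^{d-2}$&$L^d/(\log L)^{d-2}$\\
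\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Validity of the deterministic order.}
Under our assumptions, $D_N(\epsilon)=\mathcal O(L^2)$ holds exactly when $q\le p$ and $r=1$. This includes every equation in one space dimension with $q\le p$. The third row, with $\widehat u_0(k)=(1+|k|)^{-d}$, satisfies the hypotheses of~\cite[Theorem 3.3]{CH}. The space in that theorem therefore cannot in general be chosen independently of $t$, even if it may depend on the whole path.

\smallskip\noindent\textbf{The effect of averaging.}
Stoch-IDENT recovers the drift from an estimate of $\E u$. For $q\le p$, this mean solves a deterministic equation with symbol $a-\frac12\sum_lb_l^2$. That equation satisfies Assumption~\ref{as:par} with zero noise, so its data space has dimension of order $L^2$. Whenever $r\ge2$, a single path thus has a data space of larger order than the exact mean.

\section{Conclusion}\label{sec:concl}

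We have determined the order of the dimension of the data space generated by any number of paths of a constant coefficient parabolic SPDE whose noise has at most half the order of the drift. The order depends only on the two ranks $r$ and $r_0$. The number of paths matters only when $r_0\ge2$, and then polynomially many paths in $1/\epsilon$ are needed to match the ensemble.

Some questions remain open. For noise of higher order we have proved polynomial growth, but we have not found its exponent. Our lower bounds do not cover $C^\infty$ initial data, which violate Assumption~\ref{as:rich}. Finally, when the drift and noise operators do not commute, the solution is no longer a function of $(t,W(t))$, and a different argument is required.

\appendix
\section{Remaining Proofs}\label{app}

We write $\cP_\nu$ for the polynomials of degree at most $\nu$.

\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

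We use three standard facts from commutative algebra~\cite[Chapters 12, 13 and 16]{Ei}.
\begin{itemize}
\item The maximal Jacobian rank of a family of complex polynomials is the transcendence degree of the field that they generate.
\item A prime ideal $\mathfrak p$ of a finitely generated domain $\mathcal R$ over $\C$ has height $\operatorname{trdeg}\mathcal R-\operatorname{trdeg}(\mathcal R/\mathfrak p)$.
\item If this height is $s$, then $\mathcal R_{\mathfrak p}/\mathfrak p^h\mathcal R_{\mathfrak p}$ has length $\mathcal O(h^s)$ (the Hilbert--Samuel theorem).
\end{itemize}
In the last step we bound determinants through their order of vanishing, as in the determinant method of Bombieri and Pila~\cite{BP}.

\smallskip\noindent\textbf{Step 1. Ranks of the leading coefficients.}
Let $\mathcal R=\C[\delta,\Phi_0,\dots,\Phi_m]\subset\C[\xi,\delta]$. The substitution $\xi\mapsto\delta\xi$ identifies its field of fractions with $\C(\delta,a,b_1,\dots,b_m)$, so $\operatorname{trdeg}\mathcal R=r+1$. Put $I_j=\mathcal R\cap\delta^j\C[\xi,\delta]$ and $\mathfrak p=I_1$. Then $\mathcal R/\mathfrak p=\C[\Phi(\cdot,0)]$ is a domain whose field of fractions $K$ has transcendence degree $r_0$. Hence $\mathfrak p$ is a prime of height $\kappa+1$.

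Taking the coefficient of $\delta^j$ identifies $I_j/I_{j+1}$ with an $\mathcal R/\mathfrak p$-submodule $G_j$ of $\C[\xi]$. Let $\rho_j$ be the dimension over $K$ of the $K$-span of $G_j$ in $\C(\xi)$. This is the length of $(I_j/I_{j+1})_{\mathfrak p}$. Since $\mathfrak p^h\subset I_h$,
\begin{equation}\label{eq:HS}
\sum_{j<h}\rho_j=\operatorname{length}(\mathcal R/I_h)_{\mathfrak p}\le Ch^{\kappa+1}.
\end{equation}

\smallskip\noindent\textbf{Step 2. Dimension modulo $\delta^h$.}
Let $\mathcal M$ be the $\C[\delta]$-span of the $\Phi^\alpha$ with $\alpha\in\mathcal I(n,n')$. For $j<h$, let $Y_j\subset G_j$ consist of the coefficients of $\delta^j$ in the elements of $\mathcal M\cap I_j$. Write $\Phi_0=a^0+\delta\widetilde a$ and expand $\Phi_0^{\alpha_0}$. Only powers of $\widetilde a$ below $h$ contribute to these coefficients, so
\[
Y_j\subset\mathcal Z:=\sum_{i=0}^n(a^0)^i\,\cP_\nu,\qquad\nu=2p(n'+h).
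\]
On any affine plane of dimension $r_0$, we have $(a^0)^i\cP_{\nu-2p}\subset(a^0)^{i-1}\cP_\nu$. Each new power of $a^0$ therefore adds at most $\dim\cP_\nu-\dim\cP_{\nu-2p}\le C\nu^{r_0-1}$ dimensions on that plane. So the restriction of $\mathcal Z$ to the plane has dimension at most $C(n+\nu)\nu^{r_0-1}$.

We claim that an element of $Y_j$ is determined by its restrictions to at most $\rho_j$ fixed planes of this kind. Near a generic point of $\C^d$, take holomorphic coordinates $(z,\xi'')$ ranging over a polydisc, where $z$ consists of $r_0$ components of $\Phi(\cdot,0)$ and $\xi''$ of $d-r_0$ components of $\xi$. Since the Jacobian rank is $r_0$, every component of $\Phi(\cdot,0)$ depends on $z$ alone.

Let $\rho$ be the largest dimension of the restriction of $Y_j$ to a fiber $\{z=\text{const}\}$. It is attained on an open set of values of $z$. The finitely many elements of $K$ that express a $\C$-basis of $Y_j$ in a $K$-basis chosen from $Y_j$ are constant on a generic fiber. Hence $\rho\le\rho_j$.

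On a fiber where $\rho$ is attained, choose points $\xi''_1,\dots,\xi''_\rho$ at which evaluation on $Y_j$ has rank $\rho$. It still has rank $\rho$ on all nearby fibers, so it determines the restriction to each of them. An element of $Y_j$ that vanishes on the planes $\{\xi''=\xi''_i\}$ thus vanishes on an open set, and is zero. This proves the claim.

It follows that $\dim Y_j\le C\rho_j(n+\nu)\nu^{r_0-1}$. By~\eqref{eq:HS}, for every $h\ge1$,
\begin{equation}\label{eq:mod}
\dim_\C\mathcal M/(\mathcal M\cap I_h)=\sum_{j<h}\dim Y_j\le C(n+h)(n'+h)^{r_0-1}h^{\kappa+1}.
\end{equation}

\smallskip\noindent\textbf{Step 3. Singular values.}
Let $\mathbf T(\delta)$ be the matrix whose columns are the coefficient vectors of the polynomials $\Phi^\alpha(\cdot,\delta)\in\cP_{3pn}$, $\alpha\in\mathcal I(n,n')$. Its entries are polynomials in $\delta$, and its spectral norm is at most $C^n$ for complex $|\delta|\le1$. Let $\delta^{\nu_i}$ be the nonzero diagonal entries of its Smith normal form over $\C[[\delta]]$. The left side of~\eqref{eq:mod} equals $\sum_i(h-\nu_i)_+$. Using~\eqref{eq:mod} with $4h$ in place of $h$, we obtain
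\[
\#\{i:\nu_i<2h\}\le J:=\big\lceil C(n+h)(n'+h)^{r_0-1}h^\kappa\big\rceil .
\]
Every minor of order $2J$ therefore vanishes at $\delta=0$ to order at least $2hJ$. Let $s_1\ge s_2\ge\dots$ be the singular values of $\mathbf T(\delta)$, continued by zeros. The Schwarz lemma, applied to the exterior power, gives
\[
s_{2J}^{2J}\le s_1\cdots s_{2J}=\big\|{\textstyle\bigwedge^{2J}}\mathbf T(\delta)\big\|\le C^{2Jn}\delta^{2hJ}.
\]
Thus $s_{2J}\le C^n\delta^h$. Let $X$ be spanned by the left singular vectors of index at most $2J$. Each column is within $C^n\delta^h$ of $X$ in the Euclidean norm of the coefficients. Passing to the supremum norm on $[-1,1]^d$ costs a factor $(\dim\cP_{3pn})^{1/2}\le C^n$.\qed

\subsection{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

\noindent\textbf{Step 1. From lattice points to a polydisc.}
Let $S\subset\Z^d\cap[-\lambda,\lambda]^d$ have at least $\eta'\lambda^d$ points, and let $g\in\cP_\nu$ with $\nu\geq1$. If $\lambda/\nu$ is large in terms of $d$ and $\eta'$, we claim that
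\begin{equation}\label{eq:remez}
\sup_{\xi\in\C^d,\ |\xi|\le3}|g(\xi)|\le C(d,\eta')^\nu\max_{k\in S}|g(k/\lambda)| .
\end{equation}
For $d=1$, take every $\lfloor\eta'\lambda/(2\nu)\rfloor$-th point of $S/\lambda$. This gives $\nu+1$ nodes with gaps at least $\eta'/(4\nu)$. On $|\xi|\le3$, the moduli of their Lagrange polynomials sum to at most
\[
\sum_{i=0}^\nu\frac{(16\nu/\eta')^\nu}{i!\,(\nu-i)!}\le(32e/\eta')^\nu .
\]
For $d>1$, at least $\eta'\lambda^{d-1}/6$ lines parallel to the first axis each contain at least $3^{1-d}\eta'\lambda/2$ points of $S$. Apply the one-dimensional bound on these lines, and then use induction in the other variables. This proves~\eqref{eq:remez}.

Put $\delta=1/\lambda$. The polynomial $g=P(\Psi(\cdot,\delta))$ has degree at most $Cn$, and $\lambda\ge n^2$. By~\eqref{eq:remez}, it suffices to bound the coefficients of $P$ by $C^nM$, where $M$ is the left side of~\eqref{eq:remez}.

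\smallskip\noindent\textbf{Step 2. The image of $\Psi$.}
Write $\Psi=(\Psi',\Psi'')$, where $\Psi'$ consists of the first $r_0$ components. Some minor of order $r$ of $\nabla_\xi\Psi$ is a nonzero polynomial. Write it as $\delta^s(f(\xi)+\mathcal O(\delta))$ with $f\not\equiv0$. Choose $\xi_*$ with $|\xi_*|<1$ such that $f(\xi_*)\ne0$ and $\nabla_\xi\Psi'(\xi_*,0)$ has rank $r_0$. There are a complex neighborhood $\mathcal V\subset\{|\xi|<2\}$ of $\xi_*$ and a polydisc $\mathcal D'\subset\C^{r_0}$ such that, for all small $\delta$, the minor has modulus at least $c\delta^s$ on $\mathcal V$, and $\mathcal D'\subset\Psi'(\mathcal V,\delta)$. The last inclusion follows from the implicit function theorem.

Fix $\xi\in\mathcal V$, and vary only the $r$ variables that belong to the minor. The inverse Jacobian has norm at most $C\delta^{-s}$, and the second derivatives are bounded. The contraction argument for the inverse function theorem therefore applies on a ball of radius $c\delta^s$. It shows that the image of $\{|\xi|\le3\}$ contains the polydisc of radius $c\delta^{2s}$ about $\Psi(\xi,\delta)$.

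\smallskip\noindent\textbf{Step 3. The coefficients.}
By Step 2, for each $z'\in\mathcal D'$ we have $|P(z',\cdot)|\le M$ on a polydisc of radius $c\delta^{2s}$ with bounded center. Taylor expansion about that center and Cauchy's estimates give
\[
|P(z',z'')|\le(C\lambda^{2s})^{\kappa n/\log\lambda}M\le C^nM\qquad\text{for }z'\in\mathcal D',\ |z''|\le1 .
\]
Expanding in $z'$ about the center of $\mathcal D'$ costs another factor $C^n$. Hence $|P|\le C^nM$ on the unit polydisc, and Cauchy's estimates bound its coefficients.\qed

\end{document}
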